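# Sample Complexity of Rare Pattern Anomaly Detection for Every Pattern Space of Finite VC-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

General guarantees for rare pattern anomaly detection require on the order of $V\ln(1/p)/p$ examples, where $V$ is the VC-dimension of the pattern space and $p$ is the probability of the smallest common patterns. We replace this worst-case quantity by the optimal sample complexity of the space at hand. For every space, the simple detector of Siddiqui, Fern, Dietterich and Das matches the best possible detector up to a factor depending only on the relative tolerance, plus $O(V\ln(V\ln(1/p))/p)$ examples at fixed tolerance and confidence. The competitor is held to a tolerance and failure probability smaller by constant factors. As $p\to0$, the multiplicative factor can be taken to be one, with an additive term $o(\ln(1/p)/p)$. We also find the exact leading term for axis-aligned rectangles in $\mathbb R^d$. For ellipsoids and for all convex sets, we show that its coefficient is linear in $d$, although their VC-dimensions are quadratic and infinite.

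## 1 INTRODUCTION

A rare pattern detector flags a point that falls in a region, or pattern, holding much less data than a reference distribution would put there. Siddiqui, Fern, Dietterich and Das [16] formalized this task as PAC Rare Pattern Anomaly Detection (PAC-RPAD). Suppose the patterns have VC-dimension $V$ and reference probability at least $u$. Their main theorem shows that the algorithm RarePatternDetect achieves tolerance $\epsilon$ and failure probability $\delta$ with

$$O\left(\frac{V\ln(1/(\epsilon u))+\ln(1/\delta)}{\epsilon^2u^2}\right)$$

examples. The dependence on $u$ appears in their proof and is suppressed in their statement.

The best general rate we know follows directly from the theory of relative approximations [10, 12]. For detection threshold $\tau$, put $p=(\tau+\epsilon)u$ and $\eta=\epsilon/(\tau+\epsilon)$. Then

$$O\left(\frac{V\ln(e/p)+\ln(1/\delta)}{\eta^2p}\right)\tag{1}$$

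examples suffice. See [15] for recent inequalities of this kind. Such bounds estimate every pattern probability. They do not say whether a given space needs the factor $V\ln(1/p)$, or whether a cleverer detector could avoid it.

The closest work on optimality concerns scan tests. Addario-Berry, Broutin, Devroye and Lugosi [2] give VC upper bounds in a Gaussian model, and prove that scanning has optimal order for small symmetric classes. Sharp results are known for particular geometric families [4, 5, 17]. These works test one global null hypothesis. In PAC-RPAD the distribution is arbitrary and all test points must be classified simultaneously. Our general results assume neither symmetry nor geometry.

We make three contributions. First, we prove a finite sample bound in which $V\ln(1/p)/p$ is replaced by the optimal sample complexity of the space plus a term with a double logarithm of $1/p$ (Section 4.1). Second, we show that the optimal sample complexity enters with coefficient one as the patterns become small (Section 4.2). Third, we obtain explicit rates, with lower bounds for all detectors, for rectangles, ellipsoids and convex sets (Section 5).

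## 2 RARE PATTERN ANOMALY DETECTION

Data are drawn from an arbitrary unknown distribution $P$ on $\mathcal X$, and $U$ is a known reference distribution. A pattern space $\mathcal H$ is a family of sets $h\subseteq\mathcal X$ with $U(h)>0$. Write $f(h)=P(h)/U(h)$. A point $x$ is a *$\tau$-outlier* if some pattern containing it has $f(h)\le\tau$, and is *$\tau$-common* otherwise.

Let $\widehat P$ be the empirical distribution of $N$ independent examples. RarePatternDetect flags $x$ exactly when some pattern $h\ni x$ has

$$\widehat P(h)\le(\tau+\epsilon/2)\,U(h).$$

Throughout, $\tau,\epsilon>0$, $0<\delta<1$, $V\ge1$, and

$$b=\tau+\epsilon,\qquad \eta=\epsilon/b,\qquad p=bu,\qquad L=\ln(1/u).$$

We assume $p<1$, since otherwise no pattern with $U(h)\ge u$ contains a $b$-common point. We make the customary assumption that all events and selections are measurable.

## 3 PROBABLY APPROXIMATELY CORRECT FRAMEWORK

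**Definition 1** ([16], with the threshold made explicit). *A possibly randomized detector is PAC-RPAD at $(\tau,\epsilon,\delta)$ if, for every $P$, with probability at least $1-\delta$ it flags all $\tau$-outliers and no $(\tau+\epsilon)$-common point.*

Let $N^*(\epsilon',\delta')$ be the least $n$ such that, for each $\tau'\in(0,b]$, some detector using $n$ examples is PAC-RPAD at $(\tau',\epsilon',\delta')$. These detectors may be tailored to $\mathcal H$ and $U$ and may use unlimited computation.

We need two tools. The first is a localized form of the theorem behind (1).

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal G$ be a family of subsets of a set $C$, with VC-dimension at most $V$, and let $\alpha,\nu\in(0,1]$. Except with probability $(e+P(C)/\nu)^Ve^{-c_0N\alpha^2\nu}$,*

$$|\widehat P(g)-P(g)|\le\alpha\max\{\nu,P(g)\}\quad\text{for all }g\in\mathcal G.$$

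*Proof.* Li, Long and Srinivasan [12], in the formulation of [10], prove this conclusion with probability $1-\delta$ from $O((V\ln(e/\nu)+\ln(1/\delta))/(\alpha^2\nu))$ examples.

To localize, enlarge $C$ until $P(C)\ge\nu$, using an auxiliary uniform coordinate if necessary. Except with probability $2e^{-N\alpha^2\nu/27}$, the number of examples in $C$ is $(1\pm\alpha/3)NP(C)$. Condition on this number and apply the cited theorem to $P(\cdot\mid C)$ with parameters $\alpha/3$ and $\nu/P(C)$. Thus $O((V\ln(e+P(C)/\nu)+\ln(1/\delta))/(\alpha^2\nu))$ examples suffice, which is the claim. □

The second is a form of the resampling used in no-free-lunch arguments.

**Lemma 2.** *Let $S,S',T$ be independent samples from $P$, with $|S|=|S'|$ and $|T|\ge n$. Let $Q$ and $Q'$ be the empirical distributions of the pooled samples $S\cup T$ and $S'\cup T$. There is a random $n$-tuple $D$ whose law given $Q$ is $Q^n$ and whose law given $Q'$ is $Q'^n$.*

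*Proof.* Draw $n$ independent uniform indices from $\{1,\dots,|S|+|T|\}$. Form $D$ by replacing the distinct indices, in order of first appearance, by $T_1,T_2,\dots$. By exchangeability, $(Q,D)$ has the same law as if the indices had been used directly to select points of $S\cup T$. The same holds for $(Q',D)$. □

## 4 SAMPLE COMPLEXITY FOR EVERY PATTERN SPACE

In this section $\mathcal H$ has VC-dimension at most $V$, and $U(h)\ge u$ for all $h\in\mathcal H$. A *miss* is an unflagged $\tau$-outlier. A *false alarm* is a flagged $b$-common point.

### 4.1 A FINITE SAMPLE BOUND

**Theorem 1.** *There is an absolute constant $K$ such that RarePatternDetect is PAC-RPAD at $(\tau,\epsilon,\delta)$ whenever*

$$N\ \ge\ \frac K{\eta^2}\left(N^*\!\left(\frac\epsilon4,\frac\delta{10}\right)+\frac1p\left[V\ln\frac{2V\ln(e/p)}{\eta}+\ln\frac1\delta\right]\right).$$

The idea is that the existence of a good detector forces the patterns causing false alarms to overlap. We collect the overlaps in a small core, on which Lemma 1 is cheap. The overlap calculation is standard in testing [2]. Extracting a core is inspired by the spread lemma [3, 13].

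*Proof.* Put $n=N^*(\epsilon/4,\delta/10)$, $t=\tau+\epsilon/2$, $\lambda=\ln(e/p)$ and $\Lambda=N\eta^2p$.

**Misses.** Let $\delta_1$ be the probability that the training sample $S$ produces a miss. On that event, choose from $S$ a missed point $x$ and a pattern $h\ni x$ with $f(h)\le\tau$. Apply Lemma 2 with $|T|=n$. Since $n/(N+n)\le\eta/8$, every pattern $g\ni x$ satisfies

$$Q(g)>\frac N{N+n}\,tU(g)\ge(\tau+3\epsilon/8)U(g).$$

On the other hand, $Q'$ is independent of $S$. By Chebyshev's inequality, $Q'(h)\le(\tau+\epsilon/8)U(h)$ with conditional probability at least $1-64/\Lambda\ge1/2$.

In that case the optimal detector for threshold $\tau+\epsilon/8$, run on $D$, is wrong about $x$ for $Q$ or for $Q'$. Hence $\delta_1/2\le2\delta/10$, so $\delta_1\le2\delta/5$.

**False alarms from large patterns.** Let $\mathcal F$ consist of the patterns containing a $b$-common point. Each has $P(h)>bU(h)\ge p$. Call $h\in\mathcal F$ *light* if $\widehat P(h)\le tU(h)$, which implies $\widehat P(h)<(1-\eta/2)P(h)$. A false alarm requires a light pattern.

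Put $q=\min\{p\lambda,\eta/8\}$, and apply Lemma 1 with $C=\mathcal X$, $\alpha=\eta/2$ and $\nu=\max\{p,q\}$. Either $\nu=p\lambda$ or $\nu\ge\max\{p,\eta/8\}$. In both cases $\ln(e+1/\nu)/\nu=O(\ln(2/\eta)/p)$. So, except with probability $\delta/4$, no pattern with $P(h)>q$ is light.

Let $\delta_0$ be the probability that some pattern with $P(h)\le q$ is light, and assume $\delta_0>0$. Select one such pattern whenever possible, and let $\pi$ be its conditional law.

**Overlaps.** Put $a_0=\tau+5\epsilon/8$ and $a=\tau+3\epsilon/4$. Given a set $C$, call $h\in\mathcal F$ with $P(h)\le q$ *open* if $P(h\cap C)\le a_0U(h)$, and *covered* otherwise. For open $h$, let $P_h$ be $P$ conditioned to avoid $h\setminus C$. Then

$$P_h(h)\le a_0U(h)/(1-q)\le aU(h).$$

Run the optimal detector for threshold $a$, and consider the event that it flags a point that is $b$-common for $P$. This event has probability at most $1/10$ under $P^n$. It has probability at least $9/10$ under $P_h^n$ for every open $h$.

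By Cauchy–Schwarz, the likelihood ratio of any mixture of these $P_h^n$ against $P^n$ therefore has second moment at least $8.1$. With $A=h\setminus C$ and $A'=h'\setminus C$,

$$\int\frac{dP_h}{dP}\frac{dP_{h'}}{dP}\,dP=1+\frac{P(A\cap A')-P(A)P(A')}{(1-P(A))(1-P(A'))}\le e^{2P(A\cap A')}.$$

Consequently, for every distribution of an open pattern $h$, some open $h'$ satisfies

$$\mathbb E_h\exp\big(2nP((h\cap h')\setminus C)\big)\ge8.\tag{2}$$

**The core.** Give $h$ the weight $e^{2nP(h\cap C)}\pi(dh)$. Start with $C=\emptyset$, so the open patterns have total weight one. Apply (2) to their normalized weights and replace $C$ by $C\cup h'$. This multiplies the total weight of the previously open patterns by at least $8$. Repeat until the covered patterns have total weight at least one.

Every step before the last multiplies the open weight by at least $7$, and that weight never exceeds $e^{2nq}$. So the process stops within $2nq+1$ steps. We obtain a set $C$, independent of the realized sample, with

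$$P(C)\le(2nq+1)q,\qquad \mathbb E_\pi\big[e^{2nP(h\cap C)};\ h\text{ covered}\big]\ge1.\tag{3}$$

A light covered pattern has $P(h\cap C)>p/2$ and $\widehat P(h\cap C)<(1-\eta/8)P(h\cap C)$. Multiply the second inequality in (3) by $\delta_0$, and split according to $jp/2\le P(h\cap C)<(j+1)p/2$. Apply Lemma 1 to the sets $h\cap C$ with $\nu=jp/2$ and $\alpha=\eta/8$. With $c_1=c_0/128$, this gives

$$\delta_0\le(e+2P(C)/p)^V\sum_{j\ge1}e^{(j+1)np-c_1j\Lambda}.$$

We have $np\le\Lambda/K$ and $P(C)/p\le(2np\lambda+1)\lambda$. For large $K$ it follows that

$$\delta_0\le2(\Lambda\lambda^2)^Ve^{-c_1\Lambda/2}\le\delta/4,$$

where the last step uses $\Lambda\ge K(V\ln(2V\lambda)+\ln(1/\delta))$. The three failure probabilities sum to less than $\delta$. □

### 4.2 THE LEADING TERM

For small patterns, the factor $K/\eta^2$ in front of $N^*$ can be removed.

**Theorem 2.** *Fix $V,\tau,\epsilon,\delta$ and $\gamma>0$. There is $u_0>0$, depending only on these numbers, such that for all $u\le u_0$, RarePatternDetect is PAC-RPAD at $(\tau,\epsilon,\delta)$ with*

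$$N=N^*\!\left(\frac\epsilon8,\frac{\eta\delta}{256}\right)+\left\lceil\frac{\gamma\ln(1/u)}u\right\rceil.$$

Thus the excess over the benchmark is a vanishing fraction of (1), uniformly over all spaces of VC-dimension at most $V$.

The main step turns a misleading sample into a distribution that no test can tell from $P$. It combines an energy increment argument, as in [9], with a truncated second moment, as in [6].

**Lemma 3.** *Fix $V$, $B,\gamma>0$ and $0<t<a$. Let $\mathcal F\subseteq\mathcal H$, $n\le BL/u$ and $N=n+\lceil\gamma L/u\rceil$. Suppose a test on $n$ examples accepts $P$, and rejects every $Q$ having $Q(h)\le aU(h)$ for some $h\in\mathcal F$, each with probability at least $9/10$. Then, as $u\to0$,*

$$\Pr\big[\widehat P(h)\le tU(h)\text{ for some }h\in\mathcal F\big]=o(1),$$

*uniformly in $\mathcal H,\mathcal F,U,P$ and $n$.*

*Proof.* Suppose the probability stays bounded away from zero along a sequence of instances with $u\to0$. The existence of the test implies $P(h)>aU(h)$ on $\mathcal F$. By Lemma 1 there is a constant $R\ge a$ such that patterns with $P(h)>Ru$ contribute only $o(1)$. Delete them from $\mathcal F$.

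Let $\mathcal E$ be the event in the statement for the remaining family. On $\mathcal E$, select $h$ with $\widehat P(h)\le tU(h)$.

**Step 1: Removing frequently selected points.** Put $\rho=(a-t)/3$. For a constant $\theta>0$, let

$$C=\{z:\Pr[\mathcal E\text{ and }z\in h]\ge u^\theta\}.$$

Then $P(C)\le Ru^{1-\theta}$. Apply Lemma 1 with $\nu=Ru$ and $\alpha=\rho/R$. If $\theta$ is small enough, then with probability $1-o(1)$,

$$P(g\cap C)\le\widehat P(g\cap C)+\rho u\quad\text{for all }g\in\mathcal F.\tag{4}$$

Fix such a $\theta$. Let $\mathcal E'$ be the intersection of $\mathcal E$ with (4). Its probability is bounded away from zero. Write $A=h\setminus C$.

**Step 2: Fitting a distribution to the sample.** For a function $y\ge0$, define

$$\Gamma(y)=\int(1-e^{-y})\,dP-\int y\,d\widehat P.$$

Let $s\in(0,1/2)$ be a small constant, chosen last. Starting at $y=0$, apply the moves

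$$y\mapsto y+s\mathbf 1_A,\qquad y\mapsto y-sy\mathbf 1_g\quad(g\in\mathcal F)$$

for as long as one increases $\Gamma$ by more than $s^2u$. Since $\Gamma(y)\le P(A)\le Ru$, there are at most $R/s^2$ moves.

Let $\mathcal Y$ be the class of all functions reachable in that many moves, for any $h\in\mathcal F$. These functions take values in a fixed finite set. Their level sets are Boolean combinations of $C$ and boundedly many patterns. By Sauer's lemma, $\mathcal Y$ has $O((1+m)^r)$ restrictions to any $m$ points, for a constant $r$.

For the final $y$, let $dQ=e^{-y}dP$. The first move is unavailable, so $(1-e^{-s})Q(A)-s\widehat P(A)\le s^2u$. Hence $Q(A)\le\widehat P(A)+s(R+1)u$. For small $s$, (4) now gives $Q(h)\le(t+2\rho)U(h)$. Since $Q(\mathcal X)\ge1-Ru$, the normalization of $Q$ is a distribution the test must reject once $u$ is small.

The second move is also unavailable. For every $g\in\mathcal F$, therefore,

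$$\int_gy\,d\widehat P\le\int_ge^{-y}\frac{e^{sy}-1}s\,dP+su\le\int_gye^{-y}dP+s(2R+1)u.$$

Equivalently,

$$\int_g(1-e^{-y}-ye^{-y})\,dP\le\Gamma(y\mathbf 1_g)+s(2R+1)u.\tag{5}$$

**Step 3: A moment bound.** We claim that for each fixed $g\in\mathcal F$,

$$\mathbb E\sup_{y\in\mathcal Y}e^{N\Gamma(y\mathbf 1_g)}\le L^{O(1)}.\tag{6}$$

Draw $M=N\lceil L\rceil$ further examples. Let $\bar P$ be the empirical distribution of all $N+M$ points, and let $Z$ count those in $g$. By Jensen's inequality, we may replace $P$ in $\Gamma$ by the empirical distribution of the new examples, which is at most $(1+N/M)\bar P$. The exponent is then at most

$$N\int_g(1-e^{-y})\,d\bar P-N\int_gy\,d\widehat P+Z/L^2.$$

Given $\bar P$, the training sample is drawn without replacement. Convex functions of sums have no larger expectation than under sampling with replacement [11]. So for each $y$, the exponential of the first two terms has conditional mean at most one.

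Summing over restrictions to the $Z$ points bounds the left side of (6) by $O(\mathbb E[(1+Z)^re^{Z/L^2}])$. This is $L^{O(1)}$, because $Z$ is binomial with mean $O(L^2)$.

**Step 4: Indistinguishability.** Put $n'=n+\gamma L/(2u)$. Under the null, let $Y$ be a Poisson process with intensity $n'P$. Under the alternative, draw the training sample conditioned on $\mathcal E'$, construct $(h,A,y,Q)$, and let $Y$ have intensity $n'Q$. In both cases $Y$ has at least $n$ points with probability $1-o(1)$. Run on $n$ of them chosen at random, the test has both errors at most $1/10+o(1)$.

With $(h',A',y')$ an independent copy of $(h,A,y)$, the likelihood ratio is

$$\ell(Y)=\mathbb E_{y'}\exp\Big(n'\!\int(1-e^{-y'})\,dP-\sum_{z\in Y}y'(z)\Big).$$

Work under the alternative. Let $\mathcal T$ be the event that

$$\sum_{z\in Y\cap A}w(z)\ge n'\!\int_Aw\,dQ-sL\quad\text{for all }w\in\mathcal Y.$$

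The process $Y\cap A$ has $O(L)$ expected points. Symmetrization and the growth bound on $\mathcal Y$ give an expected uniform deviation of $O(\sqrt{L\ln L})$. Hence $\Pr[\mathcal T]\to1$. By Cauchy–Schwarz,

$$\Pr[\text{reject},\mathcal T]^2\le\mathbb E[\ell\mathbf 1_{\mathcal T}]\;\mathbb E[\mathbf 1_{\text{reject}}/\ell]=\mathbb E[\ell\mathbf 1_{\mathcal T}]\,\Pr\nolimits_{\rm null}[\text{reject}].$$

So it suffices, for a contradiction, to prove $\mathbb E[\ell\mathbf 1_{\mathcal T}]\le1+o(1)$.

Outside $A$ we have $Q=P$, so that part of the likelihood ratio integrates to one. Thus $\mathbb E[\ell\mathbf 1_{\mathcal T}]=\mathbb EW$, where

$$W=\mathbf 1_{\mathcal T}\exp\Big(n'\!\int_A(1-e^{-y'})\,dP-\sum_{z\in Y\cap A}y'(z)\Big).$$

The expression $1-e^{-y'}-y'e^{-y}$ vanishes outside $h'$ and is maximized at $y'=y$. The definition of $\mathcal T$ and (5) therefore give

$$W\le\exp\big(n'\Gamma(y\mathbf 1_{h'})+K_1sL\big),$$

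with $K_1$ independent of $s$. The pattern $h'$ is independent of the training sample, and conditioning on $\mathcal E'$ costs only a constant factor. By (6),

$$\big(\mathbb EW^{N/n'}\big)^{n'/N}\le u^{-K_1s-o(1)}.$$

By the definition of $C$, we have $n'\,\mathbb EP(A\cap A')=O(Lu^\theta)$. Let $\mathcal O$ be the event that $Y$ meets $A\cap A'$ or that $n'P(A\cap A')>u^{\theta/2}$. Then $\Pr[\mathcal O]=O(Lu^{\theta/2})$, and outside $\mathcal O$ we have $W\le\exp(u^{\theta/2})$. Hölder's inequality yields

$$\mathbb EW\le\exp(u^{\theta/2})+u^{-K_1s+(\theta/2)(1-n'/N)-o(1)}.$$

Since $1-n'/N$ is bounded away from zero, the right side tends to one when $s$ is small enough. □

*Proof of Theorem 2.* Put $\epsilon_0=\epsilon/8$, $t=\tau+4\epsilon_0$ and $n=N^*(\epsilon_0,\eta\delta/256)$. By (1), $n=O(L/u)$.

For false alarms, let $\mathcal F$ consist of the patterns containing a $b$-common point. Run the optimal detector at threshold $b-\epsilon_0$, and reject if it flags such a point. By Lemma 3, RarePatternDetect raises a false alarm with probability $o(1)$.

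For misses, apply Lemma 2 with $|S|=|T|=N$. When the training sample $S$ produces a miss, choose a missed point $x$, and let $\sigma=\inf_{g\ni x}f(g)\le\tau$. Choose the multiple $a$ of $\epsilon_0/8$ with

$$\sigma+\epsilon_0/8<a\le\sigma+\epsilon_0/4.$$

There are at most $64/\eta$ possible values of $a$. Given $S$, each of the following holds with probability $1-o(1)$.

- The point $x$ is an $a$-outlier for $Q'$. To see this, choose $h\ni x$ with $f(h)<a-\epsilon_0/8$ and apply Chebyshev's inequality.
- Every $g\ni x$ has empirical probability at least $(a-3\epsilon_0/2)U(g)$ in $T$. This is trivial if $a\le3\epsilon_0/2$. Otherwise apply Lemma 3 to the patterns containing $x$, rejecting when the optimal detector at threshold $a-11\epsilon_0/8$ flags $x$. This test is valid because $x$ is $(a-3\epsilon_0/8)$-common for $P$.

On the second event, every $g\ni x$ satisfies

$$Q(g)/U(g)>\tfrac12(t+a-3\epsilon_0/2)\ge a+9\epsilon_0/8.$$

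So on both events, the optimal detector at threshold $a$, run on $D$, is wrong for $Q$ or for $Q'$. A union bound over $a$ shows that the probability of a miss is at most

$$2\cdot\frac{64}\eta\cdot\frac{\eta\delta}{256}+o(1)=\frac\delta2+o(1).\qquad\square$$

## 5 APPLICATION TO SPECIFIC PATTERN SPACES

Geometric spaces contain arbitrarily small patterns, so we must specify the scale at which detection is required.

**Definition 2.** *Let $N_u$ be the least sample size with which some detector, for every $P$ and with probability at least $1-\delta$, flags no $b$-common point and flags every point lying in a pattern with $f(h)\le\tau$ and $U(h)\ge u$.*

This is the requirement of Definition 1 when all patterns have $U(h)\ge u$. Some such restriction is necessary. Our lower bounds diverge as $u\to0$, so no finite sample meets Definition 1 for the unrestricted spaces below.

In this section $U$ is uniform on a convex body $\mathcal X\subset\mathbb R^d$. We fix $\mathcal X$, $d\ge2$, $\delta<1/2$, and $\tau,\epsilon$ with $b<1$, and let $u\to0$. Implicit constants may depend on all fixed quantities. For $0<a<c$, define

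$$I(y\|z)=y\ln\frac yz-y+z,\qquad t(a,c)=\frac{c-a}{\ln(c/a)},$$

$$J(a,c)=I(t(a,c)\|a)=I(t(a,c)\|c).$$

This is the Chernoff information between Poisson laws, which also governs exact recovery in block models [1]. Write $J=J(\tau,b)$. Taylor's theorem gives $J\ge\epsilon^2/(8b)$.

The upper bounds use the fact that an outlier needs only one witness, which we may shrink while keeping the outlier inside it. A *trace* is the set of sample indices selected by a pattern.

**Lemma 4.** *Suppose that for every fixed $\theta\in(0,1)$ there are families $\mathcal G_u\subseteq\mathcal H$ such that:*

1. *If $x\in h\in\mathcal H$ and $U(h)\ge u$, some $g\in\mathcal G_u$ has $x\in g\subseteq h$ and $U(g)\ge(1-\theta)U(h)$.*
2. *On any $O(L/u)$ points, $\mathcal G_u$ has at most $u^{-\kappa-o(1)}k^d$ traces of size at most $k$, uniformly in $k\ge1$.*

*Then $N_u\le(\kappa+o(1))L/(uJ)$.*

*Proof.* We use a long ghost sample, as in [8]. Fix a small $\Delta>0$. Put $a'=\tau+\Delta$, $b'=b-\Delta$, $t=t(a',b')$ and $J'=J(a',b')$. Choose $\theta$ with $\tau/(1-\theta)\le\tau+\Delta/2$, and put

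$$u'=(1-\theta)u,\qquad N=\left\lceil\frac{(\kappa+\Delta)L}{u'J'}\right\rceil,\qquad m=\lceil4Nb/\Delta\rceil.$$

Flag every point of each $g\in\mathcal G_u$ with $U(g)\ge u'$ and $\widehat P(g)\le tU(g)$. Failure requires some $g\in\mathcal G_u$ with $v=U(g)\ge u'$ such that either

- (a) $P(g)\le(\tau+\Delta/2)v$ and $\widehat P(g)>tv$, or
- (b) $P(g)>bv$ and $\widehat P(g)\le tv$.

Extend the sample to $m$ points. A binomial median is within one of the mean. So with conditional probability at least $1/2$, the number of new points in $g$ is at most its mean plus one in case (a), or at least its mean minus one in case (b). Suppose this happens. Let $k$ count all $m$ points in $g$, and let $Y$ count the training points in $g$.

In case (a), put $v'=Y/(Nt)>v$. Then $k\le Ntv'+m(\tau+\Delta/2)v'+1\le ma'v'$. Thus $Y\ge Ntw$ for $w=\max\{u',k/(ma')\}$.

In case (b), $k\ge(m-N)bv-1\ge mb'v$. Thus $Y\le Ntw$ for $w=k/(mb')\ge u'$.

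Now reorder the $m$ points at random. For a fixed trace, $Y$ is hypergeometric with mean $Nk/m$. By Chernoff's bound, valid without replacement [11], either event has probability at most

$$e^{-NwJ'}\le u^{(\kappa+\Delta)\max\{1,k/k_0\}},\qquad k_0=mbu'=\Theta(L).$$

By the second hypothesis, the sum over all traces tends to zero. Finally let $\Delta\to0$. □

### 5.1 AXIS ALIGNED HYPER RECTANGLES

This is the pattern space behind Isolation Forest [16]. Its VC-dimension is $2d$.

**Theorem 3.** *For closed axis-aligned rectangles in $\mathcal X=[0,1]^d$,*

$$N_u=\big(\lfloor d/2\rfloor+o(1)\big)\frac{\ln(1/u)}{uJ}.$$

*Proof.* Put $\kappa=\lfloor d/2\rfloor$.

**Upper bound.** Let $h\ni x$ have side lengths $w_i\ge u$. Choose a power of two $s_i\in(\theta w_i/(4d),\theta w_i/(2d)]$. Move each endpoint of side $i$ inward to a multiple of $s_i$, stopping at $x_i$ if it is reached first. The resulting rectangle $g$ satisfies the first hypothesis of Lemma 4.

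At most one endpoint per side stops at $x_i$. Hence $g=R\cap O$, where $O$ is an orthant and $R$ is a grid rectangle with sides $O(s_i)$. Each point of the cube lies in $O(L^d)$ such rectangles $R$, over all scales.

Halfspaces have $O(m^\kappa k^{\lceil d/2\rceil})$ traces of size at most $k$ on $m$ points in $\mathbb R^d$ [7]. The same holds for orthants, by the following device from [14]. After reflecting axes and replacing each coordinate by $(d+1)^{\text{rank}}$, the coordinatewise inequality $z\le x$ becomes $\sum_iz_i/x_i\le d$.

If $R$ holds $m_R$ of the $m$ points, the total number of traces of size at most $k$ is therefore $1+O(k^d\sum_Rm_R^\kappa)=O(k^dL^dm^\kappa)$. Lemma 4 applies.

**Lower bound.** Fix $\gamma\in(0,1)$ and a small $\beta>0$. Put $a=\tau-\beta>0$, $c=b+\beta<1-\beta$ and $k=\lfloor\beta/u\rfloor$. For a tiny $\xi>0$ depending on $u$, use the coordinates $y_l=(z_l-u^{1/d})/\xi$. Let $R_0$ be the rectangle where all $y_l\le-1$.

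For $j\le\kappa$ and $i\le k$, define the cell $(j,i)$ by

$$y_{2j-1}\in(i-1,i),\qquad y_{2j}\in(k-i,k-i+1),$$

with all other $y_l\in(-1,0)$. Given labels $\sigma_{j,i}\in\{a,c\}$, let $\mu_\sigma$ be the sum of three measures:

- $cU$ restricted to the complement of $R_0$;
- mass $u\sigma_{j,i}/\kappa$ spread uniformly on each cell $(j,i)$;
- a fixed uniform mass on $[1/2,1]^d$, chosen so that the total is one when all labels equal $a$.

The total mass always lies in $[1,1+\beta]$. Let $P_\sigma$ be the normalization of $\mu_\sigma$.

Choose one cell $(j,i_j)$ for each $j$. Let $x$ have $y_{2j-1}=i_j$ and $y_{2j}=k-i_j+1$, with $y_d=0$ if $d$ is odd. The rectangle $[0,x]$ has volume at least $u$, contains the chosen cells, and avoids all others.

If all chosen labels equal $a$, the mass of $[0,x]$ is $au+O(k\xi)\le\tau u$, so $x$ must be flagged.

Suppose instead that they all equal $c$. A rectangle $h\ni x$ that avoids $R_0$ has $\mu_\sigma(h)\ge cU(h)$. One that meets $R_0$ contains all the chosen cells, so $\mu_\sigma(h)\ge cu+cU(h\setminus R_0)\ge cU(h)$. Since $c/(1+\beta)>b$, the point $x$ is $b$-common.

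Suppose a detector uses at most $(1-\gamma)\kappa L/(uJ)$ examples. With probability $1-o(1)$, it can be run on points from a Poisson process of intensity $N'\mu_\sigma$, where $N'=(1-\gamma/2)\kappa L/(uJ)$. The labels affect this process only through independent counts $Y_{j,i}$ with means $N'u\sigma_{j,i}/\kappa$.

Consider the integer nearest to $N'u\,t(a,c)/\kappa$. By Stirling's formula, both possible Poisson laws give it probability

$$\exp\big(-N'uJ(a,c)/\kappa-o(L)\big)\ge u^{1-\gamma/4},$$

provided $\beta$ is small. We can therefore couple triples $(\sigma_{j,i},Y_{j,i},\sigma'_{j,i})$, independently across cells, so that each label is uniform, the count has the correct law given either label, and $(\sigma_{j,i},\sigma'_{j,i})=(a,c)$ with probability at least $u^{1-\gamma/4}/2$.

Since $k=\Theta(1/u)$, with probability tending to one every $j$ has such a cell. The detector's single output is then wrong for $P_\sigma$ or for $P_{\sigma'}$. This gives $2\delta\ge1-o(1)$, a contradiction. □

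### 5.2 ELLIPSOIDS AND CONVEX SETS

For ellipsoids, (1) gives a coefficient of order $d^2$. For convex sets it gives no bound.

**Theorem 4.** *Let $\mathcal H$ consist of either the intersections of ellipsoids with $\mathcal X$ or the closed convex subsets of $\mathcal X$, in both cases of positive volume. Then*

$$(d-o(1))\frac{bL}{\epsilon^2u}\le N_u\le(2d+o(1))\frac L{uJ}\le(16d+o(1))\frac{bL}{\epsilon^2u}.$$

*Proof.* The problem is invariant under affine maps. For the upper bound, place $\mathcal X$ inside the unit ball $\mathbb B$.

**Normalizing maps.** Let $h$ be convex with $U(h)\ge u$. By John's theorem, it contains an ellipsoid whose $d$-fold dilation about its center $z_0$ contains $h$. Let the semi-axes have lengths $r_i\le1$ and directions $e_i$. Then $\prod_ir_i=\Omega(u)$.

Choose powers of two $s_i\in[r_i,2r_i)$. The map with coordinates $(\langle e_i,z\rangle-\langle e_i,z_0\rangle)/s_i$ sends $h$ to a set between $\frac12\mathbb B$ and $d\mathbb B$. Round each unit vector $e_i$ and each offset $\langle e_i,z_0\rangle$ to precision $s_i/(8d)$. This changes the map by at most $1/4$ on $\mathcal X$. Comparing support functions, the rounded map $F$ satisfies

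$$\tfrac14\mathbb B\subseteq F(h)\subseteq(d+1)\mathbb B.$$

There are $O(L^d)$ choices of scales. Row $i$ has $O(s_i^{1-d})$ directions and $O(1/s_i)$ offsets. So there are at most $u^{-d-o(1)}$ maps $F$, with at most $u^{1-d-o(1)}$ linear parts.

We now work in these coordinates, with $x\in h$. Choose a constant $\zeta>0$ with $(1-\zeta)^d\ge1-\theta$, and let $m=O(L/u)$.

**Convex sets.** Let $G$ be the convex hull of the points of $h$ on a fixed grid whose cubes have diameter $\zeta/4$. Since $(1-\zeta)h+\frac\zeta4\mathbb B\subseteq h$, we have $G\supseteq(1-\zeta)h$. There are $O(1)$ possible polytopes $G$. Take $g=\operatorname{conv}(G\cup\{x\})$.

A point $z$ lies in $g$ exactly when $z\in G$ or $x\in z+\operatorname{cone}(z-G)$. This cone has $O(1)$ facets. For fixed $F$ and $G$, the trace on $m$ points is thus determined by the position of $x$ among $O(m)$ hyperplanes. There are $O(m^d)$ such traces, so Lemma 4 applies with $\kappa=2d$.

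**Ellipsoids.** Write $h=\{z\in\mathcal X:q(z)\le0\}$, where $q$ has positive definite quadratic part $M$. Scale $q$ so that its minimum on $\frac14\mathbb B$ is $-1$, attained at $z_1$. For $|z|=1/4$,

$$z^\top Mz=\tfrac12(q(z)+q(-z))-q(0)\le1,$$

so $\|M\|\le16$. From a fixed finite list, choose $M'$ with $0\preceq M'-M\preceq\zeta(2d+2)^{-2}\mathrm{Id}$. Put

$$q'(z)=q(z)+(z-x)^\top(M'-M)(z-x),\qquad g=\{z\in\mathcal X:q'(z)\le0\}.$$

Then $x\in g\subseteq h$, and $q'\le q+\zeta$ on $h$. By convexity, $q\le-\zeta$ on $(1-\zeta)h+\zeta z_1$, so $g$ contains that set.

In the original coordinates, $q'$ has one of at most $u^{1-d-o(1)}$ quadratic parts. For each, membership of a point is a linear inequality in the remaining $d+1$ coefficients, which gives $O(m^{d+1})$ traces. Lemma 4 again applies with $\kappa=2d$.

**Lower bound.** Now assume $\mathcal X\supseteq[-3,3]^d$. Write $z=(\bar z,z_d)$. For $\omega\in\mathbb B$, let

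$$E_\omega=\{z:|\bar z|^2+(z_d-\langle\bar\omega,\bar z\rangle-\omega_d)^2/w^2\le1\},$$

where $w=\Theta(u)$ is chosen so that $U(E_\omega)=u$.

Put $v=\omega-\omega'$. A point of $E_\omega\cap E_{\omega'}$ has $|\bar z|\le1$ and $|\langle\bar v,\bar z\rangle+v_d|\le2w$. If $|\bar v|\ge|v|/3$, this confines $\bar z$ to a strip of width $12w/|v|$. Otherwise it is impossible unless $|v|\le6w$. In both cases

$$U(E_\omega\cap E_{\omega'})=O(u^2/|\omega-\omega'|).\tag{7}$$

Fix $c\in(b,1)$. Let $P_0=cU+(1-c)U_0$, where $U_0$ is uniform on $[-3,3]^d\setminus[-2,2]^d$. Every point is $b$-common for $P_0$. Obtain $P_\omega$ by lowering the density on $E_\omega$ from $c$ to $\tau$ and adding the removed mass to $U_0$. Under $P_\omega$, the points of $E_\omega$ must be flagged.

For uniform $\omega$, the likelihood ratio of $\mathbb E_\omega P_\omega^N$ against $P_0^N$ has second moment

$$\mathbb E_{\omega,\omega'}\Big(1+\frac{(c-\tau)^2}cU(E_\omega\cap E_{\omega'})+O(u^2)\Big)^N.$$

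Suppose $N\le(1-\gamma)dcL/((c-\tau)^2u)$ for a fixed $\gamma>0$. Pairs with $|\omega-\omega'|\le uL^2$ contribute $O((uL^2)^du^{-(1-\gamma)d})=o(1)$. By (7), the other pairs contribute at most $1+o(1)$.

The total variation distance between the two laws therefore tends to zero, whereas a correct detector forces it to be at least $1-2\delta$. Letting $c\downarrow b$ and $\gamma\downarrow0$ completes the proof. □

## 6 SUMMARY

For every pattern space of finite VC-dimension, the sample complexity of RarePatternDetect is controlled by that of the best detector for the same space. At fixed dimension and accuracy, it pays a term of order $\ln(1/p)/p$ only when every detector with a proportionally smaller tolerance must pay one. Among geometric spaces, the leading coefficient is exactly $\lfloor d/2\rfloor$ for rectangles and is of order $d$ for ellipsoids and convex sets.

We have not determined the smallest possible tolerance ratios in Theorems 1 and 2, or the exact constant in Theorem 4. The results of Section 5 are asymptotic for fixed $d$, and none of our results addresses running time.
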